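\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\vol}{vol}

\title[Long-time averages without controllability]{Long-time averages for invariant Hamilton-Jacobi-Bellman equations in random media without controllability}
\author{Claude}
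\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-time average of the value function of a control problem on $\R^d$, assuming neither a compact attractor nor controllability. The dynamics is left-invariant for a Lie group law on $\R^d$ and satisfies the Lie algebra rank condition, drift included. The Lagrangian has power growth in the control and is stationary ergodic under the same group. We prove that the critical constant exists for all such Lagrangians if and only if the Lie algebra is solvable and no constant control produces a positive Lyapunov exponent. In that case the Ces\`aro and Abel means converge almost surely, locally uniformly, to the same deterministic limit. Otherwise both fail to converge for a suitable Lagrangian. As an application, we prove stochastic homogenization of the value functions on Carnot groups whenever the admissible velocities lie in the first layer and span it. This allows for a drift and for control constraints.
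\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since \cite{LPV}, the ergodic (or critical) constant has been the basic object in the asymptotic theory of Hamilton-Jacobi equations. For the equations of optimal control, whose Hamiltonian is in general not coercive, its existence is usually derived from compactness together with controllability, see for instance \cite{AL,Bar,CaM}, or with a nonexpansion property of the dynamics \cite{QR}. On the whole Euclidean space, Cannarsa and Mendico \cite{CM} considered a general system
\begin{equation}\label{eq:state}
\dot\gamma(t)=f(\gamma(t),u(t)),\qquad \gamma(0)=x\in\R^d,
\end{equation}
and proved that $V_T(x)/T$ converges as $T\to\infty$, where $V_T(x)$ is the minimal cost on $[0,T]$. They use two structural hypotheses. A gap condition on the Lagrangian keeps minimizers near a compact attractor, and locally uniform global controllability allows one to close a long minimizer into a periodic trajectory.

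In this paper we ask for which systems the critical constant exists when both hypotheses are dropped. Without an attractor, minimizers travel to infinity, so some homogeneity of the cost is needed. The examples in \cite{CM} suggest the appropriate notion. The Heisenberg system is left-invariant for a group law on Euclidean space. So are the control of acceleration, the harmonic oscillator and every other linear system, once time is counted as a state variable. We therefore assume that \eqref{eq:state} is left-invariant for a Lie group $G=(\R^d,\cdot)$, and that the Lagrangian $L(x,u,\omega)$ is stationary ergodic under the left translations of $G$, with growth of order $|u|^p$, $p>1$. The controls take values in an arbitrary closed set $U$. We only require the fields $X(u)=f(\cdot,u)$, $u\in U$, to generate the Lie algebra $\g$ of $G$. This is accessibility, and it implies neither local nor global controllability.

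Our main result characterizes, within this class, the systems which always have a critical constant. Let $v_\lambda$ be the value function with discount rate $\lambda$. We prove (Corollary~\ref{cor:main}) that the following are equivalent.
\begin{itemize}
\item[(a)] \emph{For every such Lagrangian there is $\alpha(L)\in\R$ such that, almost surely,}
\[
\lim_{T\to\infty}\frac1T V_T(x,\omega)=\lim_{\lambda\downarrow0}\lambda v_\lambda(x,\omega)=\alpha(L)\quad\text{\emph{locally uniformly in }}x .
\]
\item[(b)] \emph{$\g$ is solvable and, for every $u\in U$, all the eigenvalues of $\ad X(u)$ have nonnegative real part.}
\end{itemize}
In a left-invariant frame, the linearized flow of a constant control is $e^{-t\ad X(u)}$. So the second part of (b) excludes positive Lyapunov exponents. Condition (b) holds for all nilpotent systems, with any drift and any control constraint. For a linear system $\dot y=Ay+Bu$, it holds exactly when $A$ has no eigenvalue with positive real part. Controllability is neither necessary nor sufficient for (a), see Examples~\ref{ex:nil} and~\ref{ex:hyp}.

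In the last part of the paper we apply this result to Carnot groups. When the velocities $X(u)$ lie in the first layer and span it, we prove that the value functions homogenize almost surely and locally uniformly (Theorem~\ref{thm:hom}).

The usual approach to such statements applies the subadditive ergodic theorem to the cost between two points of a one-parameter subgroup. Without controllability this gives the wrong constant, because a segment of such a subgroup may be the only trajectory joining its endpoints. We define $\alpha(L)$ by minimizing the action over closed measures with bounded density. The difficulty is then to show that no trajectory does better by following an exceptional set of environments. Duality yields a subsolution with stationary increments which are merely integrable. Mass may be lost in its construction, but in admissible directions the loss has a favorable sign. This gives a one-sided bound, on average over the starting point. The bound extends to \emph{every} trajectory because, on a suitable subgroup, the set reachable in time of order $r$ contains a ball of radius $r$, which need not contain the starting point.

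Let us compare these results with earlier work.
\begin{enumerate}
\item Stochastic homogenization of convex coercive equations is due to \cite{Sou,RT}, and to \cite{Sch} for space-time media. The closest result to Theorem~\ref{thm:hom} is that of Dirr, Dragoni, Mannucci and Marchi \cite{DDMM}, who treat Carnot groups with no drift and unconstrained controls. Their proof uses the possibility of joining any two points, which they relate to a general belief that homogenization requires it. The shape theorems \cite{BT,CF,CdL} on groups of polynomial growth also concern costs which allow motion in all directions. Other noncoercive models are studied in \cite{CS,DSZ}.
\item On $\mathbb Z^d$, limits of this kind are known for arbitrary finite sets of steps \cite{RSY,GRS}. The duality between invariant densities and cocycles comes from \cite{KRV}, and the use of the sign of the lost mass from \cite{KV,RSY}. Koml\'os' theorem plays a similar role in Burkholder's proof of Kingman's decomposition, see the discussion in \cite{Kin}. To our knowledge, the noncommutative case without controllability and the criterion (b) are new.
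\item Our counterexample superposes rare structures at well separated scales, a device used in \cite{Zil} for nonconvex equations. The relevance of exponential volume growth to first passage percolation was observed in \cite{BT}.
\item Our hypotheses and those of \cite{CM} do not contain one another. We need the dynamics to be deterministic and invariant, which excludes the Grushin plane. Stationarity refers to the group law, so for linear systems the medium depends on time. We do not construct solutions of the critical equation.
\end{enumerate}

\medskip
Section~\ref{sec:prel} collects the notation and the known results that we use, and Section~\ref{sec:set} contains assumptions and examples. Reachable sets are studied in Section~\ref{sec:geo}. We construct the critical constant in Section~\ref{sec:erg} and prove the converse in Section~\ref{sec:non}. Section~\ref{sec:hom} deals with homogenization. The Appendix contains a lemma on products of open sets.

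\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item For a connected Lie group $G$, we write $xy$ for the product and $e$ for the identity. We regard the Lie algebra $\g$ as the space of left-invariant vector fields.
\item A scalar product on $\g$ induces a left-invariant Riemannian distance $d_G$. We set $|x|_G=d_G(e,x)$ and $B^G_r=\{x:|x|_G<r\}$. Thus $|x^{-1}|_G=|x|_G$, $|xy|_G\le|x|_G+|y|_G$, and $xB_r^G$ is the ball with center $x$. Left Haar measure is denoted by $\vol$ or $dx$.
\item $\EE$ denotes expectation, $\|\cdot\|_1$ the norm of $L^1(\Omega,\PP)$, and $s^+=\max\{s,0\}$. Constants denoted by $C$ may change from line to line.
\item An \emph{action} of $G$ is a jointly measurable, measure preserving right action $(\omega,x)\mapsto\omega x$ on a standard probability space $(\Omega,\mathcal F,\PP)$. For $\phi:\Omega\to\R$ we set $\nabla_g\phi(\omega)=\phi(\omega g)-\phi(\omega)$.
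\end{itemize}

\subsection{Groups of polynomial growth}
A connected Lie group is \emph{of type} (R) if all the eigenvalues of all the maps $\Ad x$ have modulus one. This is equivalent to polynomial volume growth \cite{Gui,Jen}. For the following facts see \cite[Corollary 1.6, Theorem 1.11 and Section 3]{Bre}, and also \cite{Tes} for $(ii)$.

\begin{theorem}\label{thm:poly}
Let $Q$ be a nontrivial simply connected solvable Lie group of type {\rm(R)}.
\begin{itemize}
\item[$(i)$] Haar measure is also right-invariant, and there are $\nu\in\N$ and $C>0$ such that $C^{-1}r^\nu\le\vol(B^Q_r)\le Cr^\nu$ for $r\ge1$.
\item[$(ii)$] For every ergodic action of $Q$ and every $\phi\in L^1$, almost surely,
\[
\lim_{r\to\infty}\frac1{\vol(B^Q_r)}\int_{B^Q_r}\phi(\omega y)\,dy=\EE\phi .
\]
\item[$(iii)$] There is a second product $*$ on $Q$, for which $N=(Q,*)$ is a nilpotent Lie group, and there is a continuous homomorphism $\Theta:Q\to\mathrm{Aut}(N)$ with abelian, relatively compact image, such that $xy=x*\Theta(x)y$.
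\end{itemize}
\end{theorem}

\subsection{Two classical results}

\begin{theorem}[{\bf Krener, \cite{Kre}}]\label{thm:krener}
Let a family of left-invariant vector fields generate the Lie algebra of an $n$-dimensional Lie group. For every $\eps>0$ there are $Y_1,\dots,Y_n$ in the family such that $(t_1,\dots,t_n)\mapsto\exp(t_1Y_1)\cdots\exp(t_nY_n)$ has rank $n$ at some point of $(0,\eps)^n$.
\end{theorem}

\begin{theorem}[{\bf Koml\'os, \cite{Kom}}]\label{thm:komlos}
For every bounded sequence in $L^1$ there are a subsequence and $F\in L^1$ such that the Ces\`aro means of any further subsequence converge to $F$ almost surely.
\end{theorem}

\section{Settings and assumptions}\label{sec:set}

Let $G$ be a Lie group whose underlying manifold is $\R^d$, and let $U\subset\R^m$ be nonempty and closed. We assume the following on system \eqref{eq:state}.
\begin{itemize}
\item[{\bf(F0)}] $f(\cdot,u)=X(u)$, where $X:U\to\g$ is continuous and $|X(u)|\le c_f(1+|u|)$.
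\item[{\bf(F1)}] The set $X(U)$ generates $\g$ as a Lie algebra.
\end{itemize}
By {\bf(F0)}, trajectories exist for all times, and $x\gamma(\cdot)$ is a trajectory with the same control as $\gamma(\cdot)$. The Lagrangian satisfies the following.
\begin{itemize}
\item[{\bf(L0)}] $L(x,u,\omega)=\ell(\omega x,u)$ for an ergodic action of $G$ and a measurable function $\ell:\Omega\times U\to\R$. Moreover, $L(\cdot,\cdot,\omega)$ is continuous for every $\omega$.
\item[{\bf(L1)}] There are $p>1$ and $\ell_1\ge1$ such that $\ell_1^{-1}|u|^p-\ell_1\le\ell(\omega,u)\le\ell_1(1+|u|^p)$.
\end{itemize}
No convexity of $U$ or $L$ is required. Let $\Gamma^{x\to}_{0,T}$ be the set of pairs $(\gamma,u)$ solving \eqref{eq:state} with $u\in L^p(0,T;U)$, and let $\Gamma^{x\to y}_{0,T}$ consist of those with $\gamma(T)=y$. For $T=\infty$ we take $u\in L^p_{\rm loc}$. We set
\begin{align*}
V_T(x,\omega)&=\inf_{\Gamma^{x\to}_{0,T}}\int_0^TL(\gamma(t),u(t),\omega)\,dt,\\
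v_\lambda(x,\omega)&=\inf_{\Gamma^{x\to}_{0,\infty}}\int_0^\infty e^{-\lambda t}L(\gamma(t),u(t),\omega)\,dt .
\end{align*}
Then $V_T(x,\omega)=V_T(e,\omega x)$, and likewise for $v_\lambda$. The cost on $[0,T]$ is continuous in $u\in L^p$. By separability, its infimum over any deterministic set of controls is therefore measurable in $\omega$.

\begin{definition}
System \eqref{eq:state} has \emph{no expansion}, abbreviated {\bf(NE)}, if $\g$ is solvable and all the eigenvalues of $\ad X(u)$, $u\in U$, have nonnegative real part. It is \emph{neutral} if, in addition, all these real parts are zero.
\end{definition}

In the examples below, the group law is the one for which the given fields are left-invariant and the origin is the identity.

\begin{example}[{\bf Linear systems}]
On $\R\times\R^n$ consider $\dot s=1$, $\dot y=Ay+Bu$. The group law is
\[
(s,y)(s',y')=(s+s',e^{s'A}y+y').
\]
So the law of the medium is invariant under time shifts and under the addition of a free motion of the system. Condition {\bf(F1)} holds if $(A,B)$ satisfies Kalman's rank condition and $U$ is not contained in an affine hyperplane. Since $\ad X(u)$ acts as $-A$ on the fields $\partial_{y_i}$, condition {\bf(NE)} means that no eigenvalue of $A$ has positive real part. The control of acceleration and the harmonic oscillator are neutral, with bounded or unbounded controls.
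\end{example}

\begin{example}[{\bf Nonholonomic systems}]\label{ex:nil}
If $\g$ is nilpotent, the system is neutral for any $X$ and $U$. This covers the Heisenberg group, with or without drift. It also covers the system on $\R^4$
\[
\dot s=1,\qquad \dot v=u,\qquad \dot y=v,\qquad \dot z=v^2/2\qquad(u\in\R),
\]
which satisfies {\bf(F0)} and {\bf(F1)} on the Engel group. Here $z$ never decreases, and $u\equiv0$ is the only control steering the origin to $(T,0,0,0)$. A neutral example which is not nilpotent is the Dubins car $\dot y=(\cos\vartheta,\sin\vartheta)$, $\dot\vartheta=u\in[-1,1]$, on $\R^3$.
\end{example}

\begin{example}[{\bf A fully actuated system}]\label{ex:hyp}
On $\R^2$ let $f_1=\partial_{x_1}+x_2\partial_{x_2}$, $f_2=\partial_{x_2}$ and $X(u)=u_1f_1+u_2f_2$, $u\in\R^2$. These fields have linear growth and span the tangent space everywhere, so the system is controllable in the sense of \cite{CM}. Since $[f_1,f_2]=-f_2$, condition {\bf(NE)} fails.
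\end{example}

\section{Geometry of reachable sets}\label{sec:geo}

Throughout this section we assume {\bf(F0)} and {\bf(F1)}. The \emph{energy} of $g\in G$ is
\[
\En(g)=\inf\Big\{\int_0^T(1+|u(t)|^p)\,dt:\ T\ge0,\ (\gamma,u)\in\Gamma_{0,T}^{e\to g}\Big\}\in[0,\infty].
\]
By concatenation, $\En(gg')\le\En(g)+\En(g')$. Theorem~\ref{thm:krener}, applied to a finite generating subset of $X(U)$, gives a nonempty open set $\A\subset G$ with
\begin{equation}\label{eq:A}
\En\le1\quad\text{on }\A .
\end{equation}

It is convenient to read time from the state. The elements $(1,X(u))$ generate a subalgebra of $\R\oplus\g$ which projects onto $\g$. So this subalgebra is either the graph of a homomorphism $\g\to\R$ or all of $\R\oplus\g$. In the first case the homomorphism integrates to $G$, which is simply connected. In the second case we replace $G$ by $\R\times G$ and $X$ by $(1,X)$, and we let the factor $\R$ act trivially on $\Omega$. This preserves the value functions, the assumptions, {\bf(NE)} and neutrality. Hence, in this section and the next one, we assume without loss of generality that there is a homomorphism $\tau:G\to\R$ with
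\begin{equation}\label{eq:clock}
\tau(\gamma(t))=\tau(\gamma(0))+t\quad\text{along every trajectory.}
\end{equation}

We first show that, under {\bf(NE)}, trajectories can be steered at small cost to a subgroup of polynomial growth. Fix $a\in\A$.

\begin{proposition}\label{prop:split}
Assume {\bf(NE)}. There are closed simply connected subgroups $Q$ and $S$ such that $G=Q\ltimes S$ and the following holds, where $\pi:G\to Q$ is the projection.
\begin{itemize}
\item[$(i)$] $Q$ is nontrivial, solvable and of type {\rm(R)}, and $a\in Q$. If the system is neutral, then $Q=G$.
\item[$(ii)$] Every ergodic action of $G$ is ergodic for $Q$.
\item[$(iii)$] There is $C_1\geq 1$ such that $|\pi(g)|_Q\le C_1\En(g)$ for all $g\in G$, and
\[
\En\big(g^{-1}\pi(g)a^l\big)\le l\qquad\text{whenever }\En(g)\le M,\ M\ge2,\ l\in\N,\ l\ge C_1\log M .
\]
\end{itemize}
\end{proposition}

\begin{proof}
By Lie's theorem, the maps $\Ad g$ are triangular in a common basis of the complexification of $\g$. Their diagonal entries have moduli $e^{\lambda_j(g)}$, where the $\lambda_j:G\to\R$ are homomorphisms. By {\bf(NE)}, each $\lambda_j$ is nondecreasing along trajectories. Thus $\lambda_j\ge0$ on the open set $\A$, and either $\lambda_j\equiv0$ or $\lambda_j(a)>0$.

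Write $\g=\mathfrak q\oplus\mathfrak s$, where $\mathfrak q$ and $\mathfrak s$ are the real spectral subspaces of $\Ad a$ for the eigenvalues of modulus $1$ and of modulus larger than $1$, respectively. Since $\Ad a$ is an automorphism, $\mathfrak q$ is a subalgebra and $\mathfrak s$ is a nilpotent ideal. As $G$ is simply connected, it is the semidirect product of the corresponding simply connected groups $Q$ and $S$. The map $\exp:\mathfrak s\to S$ is a diffeomorphism, and for some $\kappa>0$
\begin{equation}\label{eq:contr}
|\log(a^{-n}za^n)|\le Ce^{-\kappa n}|\log z|\qquad(z\in S,\ n\ge0).
\end{equation}
By \eqref{eq:contr}, every homomorphism $G\to\R$ vanishes on $S$. Since $\tau\not\equiv0$, the group $Q$ is nontrivial.

The $\lambda_j$ which occur on $\g/\mathfrak s\simeq\mathfrak q$ vanish at $a$, hence everywhere. So $Q$ is of type (R). In the neutral case the differential of each $\lambda_j$ vanishes on $X(U)$, hence on $\g$, and $S$ is trivial. Next, write $a=qz$ with $q\in Q$, $z\in S$. Both $a$ and $q$ normalize $Q$, and therefore so does $z$. The commutators of $z$ with elements of $Q$ then lie in $Q\cap S=\{e\}$. Thus $z$ commutes with $a$, and \eqref{eq:contr} gives $z=e$. This proves $(i)$.

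Point $(ii)$ is Mautner's argument. If $\phi\in L^1$ is $Q$-invariant and $z\in S$, then $\|\nabla_z\phi\|_1=\|\nabla_{a^{-n}za^n}\phi\|_1$. This tends to zero by \eqref{eq:contr} and the strong continuity of the action on $L^1$. So $\phi$ is $G$-invariant, hence constant.

The first bound in $(iii)$ holds because the projection of a trajectory has speed at most $C(1+|u|^p)$. Now let $\En(g)\le M$. By cutting a trajectory, write $g=g_1\cdots g_k$ with $\En(g_i)\le1$ and $k\le M+2$. Let $g_i=q_iz_i$ with $q_i\in Q$, $z_i\in S$. These elements lie in a fixed compact set, and
\[
g=\pi(g)z,\qquad z=\prod_{i=1}^k(q_{i+1}\cdots q_k)^{-1}z_i\,(q_{i+1}\cdots q_k).
\]
The matrices $\Ad(q_i^{-1})$ are bounded and triangular. Their diagonal entries have modulus at most one, because $\lambda_j(q_i)=\lambda_j(g_i)\ge0$. A product of at most $k$ such matrices has norm at most $Ck^{\dim G}$. The Baker-Campbell-Hausdorff formula in the nilpotent group $S$ then gives $|\log z|\le CM^C$. If $C_1$ is large and $l\ge C_1\log M$, then \eqref{eq:contr} shows that $z'=a^{-(l-1)}z^{-1}a^{l-1}$ is so close to $e$ that $z'a\in\A$. Therefore
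\[
g^{-1}\pi(g)a^l=z^{-1}a^l=a^{l-1}(z'a)\in\A^l,
\]
and the conclusion follows from \eqref{eq:A}.
\end{proof}

Until the end of Section~\ref{sec:erg}, the symbols $B_r$, $\vol$ and $\nu$ refer to $Q$. The next result is our substitute for controllability.

\begin{proposition}\label{prop:ball}
Assume {\bf(NE)}. There is $C_0>0$ such that for every $r\in\N$ one can find $h_r\in Q$ with
\begin{equation}\label{eq:ball}
\En(b\,h_r\,b')\le C_0r\qquad\forall\,b,b'\in B_r .
\end{equation}
\end{proposition}

\begin{proof}
The set $O=\A\cap Q$ is open in $Q$ and contains $a$. Apply Lemma~\ref{lem:app} to $O$ and to $O^{-1}$. This gives $h',h''\in Q$ and integers $n',n''\le Cr$ such that $B_rh'\subset O^{n'}$ and $h''B_r\subset O^{n''}$. Take $h_r=h'h''$ and use \eqref{eq:A}.
\end{proof}

\section{Long-time average and ergodic constant}\label{sec:erg}

In this section we assume {\bf(F0)}, {\bf(F1)}, {\bf(L0)}, {\bf(L1)} and {\bf(NE)}. After adding a constant to $L$ and enlarging $\ell_1$, we may suppose that
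\begin{equation}\label{eq:norm}
\ell_1^{-1}(1+|u|^p)\le\ell(\omega,u)\le\ell_1(1+|u|^p).
\end{equation}
For $g\in G$ set
\[
c(\omega,g)=\inf\Big\{\int_0^{\tau(g)}L(\gamma(t),u(t),\omega)\,dt:\ (\gamma,u)\in\Gamma^{e\to g}_{0,\tau(g)}\Big\},
\]
with $c=\infty$ if $g$ is not reachable. The cost of going from $x$ to $xg$ is $c(\omega x,g)$, and
\begin{equation}\label{eq:c}
\ell_1^{-1}\En(g)\le c(\omega,g)\le\ell_1\En(g),\qquad c(\omega,gg')\le c(\omega,g)+c(\omega g,g').
\end{equation}

\subsection{Closed measures and the upper bound}
Fix a countable dense subgroup $\Lambda$ of $Q$ containing $a$ and all the $h_r$. Set $\Lambda_+=\{g\in\Lambda:\En(g)<\infty\}$. By \eqref{eq:clock}, $\tau>0$ on $\Lambda_+\setminus\{e\}$.

\begin{definition}
A \emph{closed measure} is a family $(\rho_g)_{g\in\Sigma}$ of nonnegative functions in $L^\infty(\Omega)$, indexed by a finite set $\Sigma\subset\Lambda_+\setminus\{e\}$, such that
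\[
\sum_{g\in\Sigma}\tau(g)\,\EE\rho_g=1,\qquad\sum_{g\in\Sigma}\EE[\rho_g\nabla_g\phi]=0\quad\forall\,\phi\in L^\infty(\Omega).
\]
We denote by $\alpha=\alpha(L)$ the infimum of the \emph{action} $\sum_g\EE[\rho_g\,c(\cdot,g)]$ over all closed measures.
\end{definition}

For any $g\in\Lambda_+\setminus\{e\}$, the single constant function $\rho_g=1/\tau(g)$ is a closed measure. So $0\le\alpha<\infty$.

Each closed measure defines a Markov chain $(\omega_i,g_i)_{i\ge0}$. Put $\rho=\sum_g\rho_g$ and let $\omega_0$ have law $\rho\,\PP/\EE\rho$. Given $\omega_i$, choose $g_i=g$ with probability $\rho_g(\omega_i)/\rho(\omega_i)$ and set $\omega_{i+1}=\omega_ig_i$. The second condition in the definition says that this chain is stationary.

\begin{proposition}\label{prop:upper}
Almost surely, the following holds for all $\eps,R>0$ and all sufficiently large $T$. For every $x\in B_{RT}$ there is $(\gamma,u)\in\Gamma^{x\to}_{0,\infty}$ with
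\[
\int_0^tL(\gamma,u,\omega)\,ds\le(\alpha+2\eps)t+\eps T\qquad\forall\,t\ge0 .
\]
\end{proposition}

\begin{proof}
It suffices to treat fixed $\eps$ and $R$. Take a closed measure with action less than $\alpha+\eps$. The stationary sequence $c(\omega_i,g_i)-(\alpha+\eps)\tau(g_i)$ is bounded and has negative mean. By Birkhoff's theorem, there is a constant which, with positive probability, bounds all its partial sums from above. Let $\Omega_0$ be the set of initial states from which this event has positive probability. Since the law of $\omega_0$ is absolutely continuous, $\PP(\Omega_0)>0$.

For $\omega\in\Omega_0$, take one such path of the chain and concatenate controls which are $\eps\tau(g_i)$-optimal for $c(\omega_i,g_i)$. As $\Sigma$ is finite, we obtain $(\gamma,u)\in\Gamma^{e\to}_{0,\infty}$ with
\begin{equation}\label{eq:good}
\int_0^tL(\gamma,u,\omega)\,ds\le(\alpha+2\eps)t+C_\eps\qquad\forall\,t\ge0,
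\end{equation}
where $C_\eps$ does not depend on $\omega\in\Omega_0$.

Let $\eta=\eps/(2\ell_1C_0)$ and $r=\lceil\eta T\rceil$. We have $|h_r|_Q\le C_1C_0r$. So there are $R',\theta>0$ such that, for large $T$ and all $x\in B_{RT}$,
\[
xh_rB_{r/2}\subset B_{R'T},\qquad\vol(B_{r/2})\ge\theta\vol(B_{R'T}).
\]
For $j\in\N$, let $\Omega_j$ be the set of $\omega$ for which $\{b\in B_j:\omega b\in\Omega_0\}$ has positive volume. By Proposition~\ref{prop:split}$(ii)$ and Theorem~\ref{thm:poly}$(ii)$, we can fix $j$ with $\PP(\Omega_j)>1-\theta$. By the same theorem, almost surely and for large $T$, the points $y$ with $\omega y\notin\Omega_j$ fill a proportion less than $\theta$ of $B_{R'T}$. Thus each ball $xh_rB_{r/2}$ contains a point $y$ with $\omega y\in\Omega_j$. Once $r\ge2j$, the ball $xh_rB_r$ therefore contains a point $y'$ with $\omega y'\in\Omega_0$.

By \eqref{eq:ball}, we can go from $x$ to $y'$ at cost at most $\ell_1C_0r+1$. From $y'$ we use the control given by \eqref{eq:good} for the environment $\omega y'$. Since $\ell_1C_0r+1+C_\eps\le\eps T$ for large $T$, the proof is complete.
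\end{proof}

\subsection{A subsolution with stationary increments}

\begin{lemma}\label{lem:cocycle}
There exist functions $\phi_n\in L^\infty$ $(n\in\N)$ and $F(\cdot,g)\in L^1$ $(g\in\Lambda)$ such that, almost surely,
\begin{align}
F(\omega,gg')&=F(\omega,g)+F(\omega g,g')&&(g,g'\in\Lambda),\label{eq:cocycle}\\
\alpha\tau(g)&\le c(\omega,g)+F(\omega,g)&&(g\in\Lambda_+).\label{eq:sub}
\end{align}
Moreover, set $D_n(\omega,g)=F(\omega,g)-\nabla_g\phi_n(\omega)$ and $\mathcal N(g)=\limsup_n\|D_n(\cdot,g)^+\|_1$. Then there is $C_2$ such that, for $g,g'\in\Lambda$,
\begin{equation}\label{eq:N}
\mathcal N(gg')\le\mathcal N(g)+\mathcal N(g'),\qquad\mathcal N(g)\le C_2(1+|g|_Q),\qquad\mathcal N=0\ \text{ on }\Lambda_+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma\subset\Lambda_+\setminus\{e\}$ be finite. We claim that the vector $(c(\cdot,g)-\alpha\tau(g))_{g\in\Sigma}$ lies in the closure, in $(L^1)^\Sigma$, of the convex cone
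\[
\big\{(k_g-\nabla_g\phi)_{g\in\Sigma}:\ k_g\in L^1,\ k_g\ge0,\ \phi\in L^\infty\big\}.
\]
Otherwise, the Hahn-Banach theorem gives $(\rho_g)\in(L^\infty)^\Sigma$ whose pairing is nonnegative with the cone and negative with this vector. Then the $\rho_g$ are nonnegative, not all zero, and $\sum_g\EE[\rho_g\nabla_g\phi]=0$ for all $\phi$. After normalization they form a closed measure with action less than $\alpha$, a contradiction.

Exhausting $\Lambda_+\setminus\{e\}$ by finite sets, we find $\phi_n\in L^\infty$ such that
\begin{equation}\label{eq:approx}
r_{n,g}:=\big(\alpha\tau(g)-c(\cdot,g)-\nabla_g\phi_n\big)^+\longrightarrow0\quad\text{in }L^1,\qquad\forall\,g\in\Lambda_+ .
\end{equation}
In particular,
\begin{equation}\label{eq:oneside}
-\nabla_g\phi_n\le\ell_1\En(g)+r_{n,g}\qquad(g\in\Lambda_+).
\end{equation}
Since $\nabla_g\phi_n$ has mean zero, $\limsup_n\|\nabla_g\phi_n\|_1\le2\ell_1\En(g)$ for $g\in\Lambda_+$. For general $g\in\Lambda$, take $r=\lfloor|g|_Q\rfloor+1$. Then \eqref{eq:ball} applies to $h_r$ and to $h_rg$, and $\nabla_g\phi_n(\omega h_r)=\nabla_{h_rg}\phi_n(\omega)-\nabla_{h_r}\phi_n(\omega)$. Hence
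\begin{equation}\label{eq:L1}
\limsup_n\|\nabla_g\phi_n\|_1\le4\ell_1C_0(1+|g|_Q)\qquad(g\in\Lambda).
\end{equation}

By convexity, \eqref{eq:approx}--\eqref{eq:L1} persist if $(\phi_n)$ is replaced by the Ces\`aro means of a subsequence. By Theorem~\ref{thm:komlos} and a diagonal argument, we may thus assume that $\nabla_g\phi_n$ converges almost surely, for every $g\in\Lambda$, to some $F(\cdot,g)\in L^1$. Passing to the limit gives \eqref{eq:cocycle} and \eqref{eq:sub}.

Each $D_n$ also satisfies \eqref{eq:cocycle}, so $\mathcal N$ is subadditive. The second bound in \eqref{eq:N} follows from \eqref{eq:L1} and Fatou's lemma. Finally, let $g\in\Lambda_+$. Then $D_n(\cdot,g)^+\to0$ almost surely, and \eqref{eq:oneside} gives
\[
D_n(\cdot,g)^+\le|F(\cdot,g)|+\ell_1\En(g)+r_{n,g}.
\]
The right side converges in $L^1$, so the left side is uniformly integrable. Hence $\mathcal N(g)=0$.
\end{proof}

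By Fubini's theorem, for almost every $\omega$, the countably many relations \eqref{eq:cocycle}, \eqref{eq:sub} and $|\nabla_g\phi_n|\le2\|\phi_n\|_\infty$ hold at $\omega y$ for almost every $y\in Q$. We only consider such $\omega$. We do not know that $F$ has mean zero. However, \eqref{eq:N} implies that $F$ is on average sublinear from above in admissible directions.

\begin{lemma}\label{lem:sublin}
Almost surely, the following holds for every $\eps>0$ and all sufficiently large $T$. For every $k\in Q$ with $\En(k)\le T$ there is $\tilde k\in\Lambda\cap kB_1$ such that
\[
\int_{B_T}F(\omega y,\tilde k)^+\,dy\le\eps\,T^{\nu+1}.
\]
\end{lemma}

\begin{proof}
Fix an integer $M\ge2$ and a finite set $\Sigma\subset\Lambda$ such that $B_{C_1M+1}\subset\Sigma B_1$. Take a trajectory from $e$ to $k$ of energy at most $T+1$, and cut it into $j\le(T+1)/M+1$ pieces of energy at most $M$. So $k=g_1\cdots g_j$ with $\En(g_i)\le M$. Applying $\pi$, we get
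\[
k=q_1\cdots q_j,\qquad q_i=\pi(g_i),\qquad|q_i|_Q\le C_1M,\qquad|q_1\cdots q_i|_Q\le C_1(T+1).
\]
Starting from $b_0=e$, choose recursively $b_i\in B_1$ such that $\sigma_i:=b_{i-1}^{-1}q_ib_i\in\Sigma$. Then $\sigma_1\cdots\sigma_i=q_1\cdots q_ib_i$. We set $\tilde k=\sigma_1\cdots\sigma_j\in\Lambda\cap kB_1$.

We claim that
\begin{equation}\label{eq:log}
\mathcal N(\sigma_i)\le C_3\log M,
\end{equation}
with $C_3$ independent of $M$, $T$ and $k$. Let $l=\lceil C_1\log M\rceil$. By Proposition~\ref{prop:split}$(iii)$, the element $q_ia^l$ has finite energy. As $\Lambda$ is dense, we can choose $w\in\Lambda\cap b_i^{-1}a^l(\A\cap Q)$, and then $|w|_Q\le1+C_1(l+1)$. Now
\[
h_1\sigma_iw\in(h_1b_{i-1}^{-1})(q_ia^l)\A,
\]
so $h_1\sigma_iw\in\Lambda_+$ by \eqref{eq:ball}. From \eqref{eq:N} we get $\mathcal N(\sigma_i)\le\mathcal N(h_1^{-1})+\mathcal N(w^{-1})$, which proves \eqref{eq:log}.

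Let $\Sigma'$ be the set of $\sigma\in\Sigma$ with $\mathcal N(\sigma)\le C_3\log M$. Fix $n$, depending only on $M$, such that $\|D_n(\cdot,\sigma)^+\|_1\le C_3\log M+1$ for all $\sigma\in\Sigma'$. For almost every $y$,
\[
F(\omega y,\tilde k)^+\le2\|\phi_n\|_\infty+\sum_{i=1}^jD_n(\omega y\sigma_1\cdots\sigma_{i-1},\sigma_i)^+ .
\]
Integrate over $B_T$ and use the right invariance of Haar measure. For $T\ge1$ and $C'=2C_1+2$,
\[
\int_{B_T}F(\omega y,\tilde k)^+dy\le2\|\phi_n\|_\infty\vol(B_T)+\Big(\frac{T+1}M+1\Big)\max_{\sigma\in\Sigma'}\int_{B_{C'T}}D_n(\omega y,\sigma)^+dy .
\]
The right side does not depend on $k$. Divide it by $T^{\nu+1}$ and let $T\to\infty$. By Theorem~\ref{thm:poly}, the upper limit is almost surely at most $C(\log M)/M$, with $C$ independent of $M$. Since $M$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The lower bound}
We now pass from this averaged bound to a bound for every trajectory.

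\begin{proposition}\label{prop:lower}
Almost surely, for every $R>0$,
\[
\liminf_{T\to\infty}\frac1T\inf\big\{c(\omega x,g)-\alpha\tau(g):\ x\in B_{RT},\ g\in Q,\ \En(g)\le RT\big\}\ge0 .
\]
\end{proposition}

\begin{proof}
Fix $\omega$ as in Lemma~\ref{lem:sublin} and $\eta\in(0,1)$. Let $T$ be large, $r=\lceil\eta T\rceil$ and $h=h_{r+1}$. Given $x$ and $g$ as in the statement, consider the balls
\[
Y^-=xh^{-1}B_r,\qquad Y^+=xghB_r .
\]
By \eqref{eq:ball}, one can reach $x$ from every point of $Y^-$, and every point of $Y^+$ from $xg$. Fubini's theorem gives
\[
\int_Q\vol\{y\in Y^-:yk\in Y^+\}\,dk=\vol(B_r)^2 .
\]
The integrand vanishes unless $k\in B_rhghB_r$, in which case $\En(k)\le RT+2C_0(r+1)$. By Proposition~\ref{prop:split}$(iii)$, there is $R'$, independent of $x$, $g$ and $T$, such that $Y^-\subset B_{R'T}$ and all these $k$ satisfy $k\in B_{R'T}$ and $\En(k)\le R'T$. Therefore, for one such $k$, the set $Y=\{y\in Y^-:yk\in Y^+\}$ satisfies
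\[
\vol(Y)\ge\frac{\vol(B_r)^2}{\vol(B_{R'T})}\ge\theta\,T^\nu,
\]
where $\theta>0$ is independent of $x$, $g$ and $T$.

Let $\eps>0$, and let $\tilde k\in\Lambda\cap kB_1$ be given by Lemma~\ref{lem:sublin} with $R'T$ in place of $T$. For $y\in Y$ we have
\[
\tilde k=(y^{-1}x)\;g\;\big((xg)^{-1}y\tilde k\big),\qquad y^{-1}x\in B_rh,\quad(xg)^{-1}y\tilde k\in hB_{r+1}.
\]
By \eqref{eq:ball} and \eqref{eq:c}, it follows that $\tilde k\in\Lambda_+$, that $\tau(\tilde k)\ge\tau(g)$, and that
\[
c(\omega y,\tilde k)\le c(\omega x,g)+2\ell_1C_0(r+1).
\]
Hence \eqref{eq:sub} yields, for almost every $y\in Y$,
\[
\alpha\tau(g)-c(\omega x,g)\le2\ell_1C_0(r+1)+F(\omega y,\tilde k)^+ .
\]
Averaging over $Y$, we obtain for all large $T$, uniformly in $x$ and $g$,
\[
\alpha\tau(g)-c(\omega x,g)\le2\ell_1C_0(\eta T+2)+\eps\,\theta^{-1}(R')^{\nu+1}T .
\]
Divide by $T$. Then let $T\to\infty$, $\eps\to0$ and $\eta\to0$, in this order.
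\end{proof}

\begin{theorem}[{\bf Existence of the critical constant}]\label{thm:main}
Assume {\bf(F0)}, {\bf(F1)}, {\bf(L0)}, {\bf(L1)} and {\bf(NE)}. There is $\alpha(L)\in\R$ such that the following holds almost surely.
\begin{itemize}
\item[$(i)$] Locally uniformly in $x\in\R^d$,
\[
\lim_{T\to\infty}\frac1TV_T(x,\omega)=\lim_{\lambda\downarrow0}\lambda v_\lambda(x,\omega)=\alpha(L).
\]
\item[$(ii)$] For every $x\in\R^d$,
\[
\inf_{\Gamma^{x\to}_{0,\infty}}\ \limsup_{T\to\infty}\frac1T\int_0^TL(\gamma,u,\omega)\,dt=\alpha(L).
\]
\item[$(iii)$] If the system is neutral, then for every $R>0$
\[
\lim_{T\to\infty}\ \sup_{|x|_G\le RT}\Big|\frac1TV_T(x,\omega)-\alpha(L)\Big|=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We have $V_T(x,\omega)=\inf\{c(\omega x,g):\tau(g)=T\}$. Comparison with a constant control shows that only elements with $\En(g)\le R_0T$ matter, for a deterministic $R_0$. For such $g$ and large $T$, let $l=\lceil C_1\log(R_0T)\rceil$ and $g'=\pi(g)a^l\in Q$. By Proposition~\ref{prop:split}$(iii)$,
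\[
\tau(g')\ge T,\qquad\En(g')\le R_0T+l,\qquad c(\omega x,g')\le c(\omega x,g)+\ell_1l .
\]
So Proposition~\ref{prop:lower} bounds $V_T$ from below, while Proposition~\ref{prop:upper} bounds it from above. Almost surely,
\begin{equation}\label{eq:onQ}
\lim_{T\to\infty}\sup_{x\in B_{RT}}\Big|\frac1TV_T(x,\omega)-\alpha\Big|=0\qquad\forall\,R>0 .
\end{equation}
In the neutral case $Q=G$, and this is $(iii)$.

Next, if $J(t)$ denotes the cost of a pair $(\gamma,u)\in\Gamma^{e\to}_{0,\infty}$ on $[0,t]$, then
\[
\lambda\int_0^\infty e^{-\lambda t}L(\gamma,u,\omega)\,dt=\lambda^2\int_0^\infty e^{-\lambda t}J(t)\,dt .
\]
Every pair satisfies $J(t)\ge V_t(e,\omega)$. By Proposition~\ref{prop:upper}, some pair satisfies $J(t)\le(\alpha+2\eps)t+C(\eps,\omega)$ for all $t$. Together with \eqref{eq:onQ}, this proves $(i)$ and $(ii)$ at $x=e$. By stationarity, they hold almost surely at all points of a countable dense set $\mathcal D\subset G$.

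Since $L\ge0$, \eqref{eq:A} gives
\[
V_T(y,\omega)-\ell_1\le V_T(x,\omega)\le V_T(y',\omega)+\ell_1\qquad\text{if }x\in y\A\cap y'\A^{-1},
\]
and the same holds for $v_\lambda$. The open sets $y\A\cap y'\A^{-1}$, with $y,y'\in\mathcal D$, cover $G$. Hence $(i)$ follows by compactness. Point $(ii)$ follows from $(i)$ and the fact that every $x$ can be steered to a point of $\mathcal D$.
\end{proof}

As in weak KAM theory, $\alpha(L)$ is a threshold for subsolutions. We say that $\chi:\R^d\to\R$ is \emph{dominated by $L-\beta$} if $\chi(\gamma(0))-\chi(\gamma(T))\le\int_0^T(L(\gamma,u,\omega)-\beta)\,dt$ along all trajectories.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, $\alpha(L)$ is the supremum of all $\beta$ for which there is a measurable $\phi:\Omega\to\R$ such that, almost surely, $x\mapsto\phi(\omega x)$ is dominated by $L-\beta$.
\end{corollary}

\begin{proof}
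For $\beta<\alpha$ take $\phi(\omega)=\inf_{T\ge0}\{V_T(e,\omega)-\beta T\}$. Almost surely, $x\mapsto\phi(\omega x)$ is everywhere finite by Theorem~\ref{thm:main}, and it is dominated by dynamic programming. Conversely, let $\phi$ be as in the statement. Along the Markov chain of any closed measure,
\[
\frac1n\sum_{i<n}\big(c(\omega_i,g_i)-\beta\tau(g_i)\big)\ge\frac{\phi(\omega_0)-\phi(\omega_n)}n .
\]
The right side tends to zero in probability, by stationarity. By Birkhoff's theorem the action is at least $\beta$, and so $\alpha\ge\beta$.
\end{proof}

\section{Expanding systems: nonexistence of the critical constant}\label{sec:non}

We now return to the original group $G$, without the reduction \eqref{eq:clock}. Balls and volumes refer to $G$, and $\En$ is defined with $p=2$.

\begin{lemma}\label{lem:exp}
Assume {\bf(F0)} and {\bf(F1)}, and suppose that {\bf(NE)} fails. There are $\mu,C_4>0$ such that, for all large $n$, the open set $Z_n=\{gb:\En(g)\le C_4n,\ b\in B_1\}$ has volume at least $e^{\mu n}$.
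\end{lemma}

\begin{proof}
We first find an open set $\A'$, on which $\En$ is bounded, and $a\in\A'$ such that $\Ad(a^{-1})$ has an eigenvalue of modulus larger than one.

Suppose that $\g$ is solvable. Then one of the homomorphisms $\lambda_j$ in the proof of Proposition~\ref{prop:split} is negative at $\exp X(u)$ for some $u\in U$. So we can take $\A'=\A\exp(tX(u))$ with $t$ large.

Suppose that $\g$ is not solvable. Since $G$ is contractible, so are the simple factors of its Levi subgroup. The only contractible simple Lie group is the universal cover of $SL_2(\R)$. Thus there is a surjective homomorphism $G\to PSL_2(\R)$, and the image of $\A$ is open. This image contains either a hyperbolic element or an elliptic element of finite order $k$. In the latter case the image of $\A^k$ is a neighborhood of the identity, so it contains a hyperbolic element. The adjoint map of a hyperbolic element has eigenvalues $s,1,s^{-1}$ with $s>1$. Hence $\A'=\A$ or $\A'=\A^k$ has the required property.

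Let $\mathfrak u\neq\{0\}$ be the real spectral subspace of $\Ad(a^{-1})$ for the eigenvalues of modulus larger than one. For $W\in\mathfrak u$ the map $\ad W$ is nilpotent, so it is a fixed polynomial in $\Ad(\exp W)$. Moreover, $W\mapsto\ad W$ is injective on $\mathfrak u$, because $\Ad a$ fixes the center of $\g$. Consequently, there is $C$ such that $|\exp W|_G\ge2$ whenever $W\in\mathfrak u$ and $|W|\ge C$.

Fix $W\in\mathfrak u\setminus\{0\}$ so small that $\exp(sW)a\in\A'$ for $s\in[0,1]$. The points $x_s=\exp(sW)a^n$ have energy at most $C_4n$, and
\[
x_s^{-1}x_{s'}=\exp\big((s'-s)\Ad(a^{-n})W\big).
\]
So at least $|\Ad(a^{-n})W|/C$ of the balls $x_sB_1$ are pairwise disjoint. This number grows exponentially with $n$.
\end{proof}

\begin{theorem}[{\bf Nonexistence}]\label{thm:non}
Assume {\bf(F0)} and {\bf(F1)}, and suppose that {\bf(NE)} fails. There is a Lagrangian satisfying {\bf(L0)} and {\bf(L1)} with $p=2$ such that, almost surely,
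\begin{align*}
\liminf_{T\to\infty}\frac1TV_T(e,\omega)&\le-1,&\limsup_{T\to\infty}\frac1TV_T(e,\omega)&\ge0,\\
\liminf_{\lambda\downarrow0}\lambda v_\lambda(e,\omega)&\le-1,&\limsup_{\lambda\downarrow0}\lambda v_\lambda(e,\omega)&\ge0 .
\end{align*}
\end{theorem}

\begin{proof}
\emph{The medium.} Balls grow at most exponentially, so we can fix $\kappa>0$ with $\vol(B_{2\kappa n})\le e^{\mu n/4}$ for large $n$. Set $n_k=k!$. Let $\omega=(\Pi_k)_{k\in\N}$ consist of independent Poisson point processes on $G$, with intensities $e^{-\mu n_k/2}\vol$. The action $\omega x=(x^{-1}\Pi_k)_k$ preserves the law of $\omega$. It is ergodic, because an event depending on a bounded region is independent of its distant translates. By Lemma~\ref{lem:exp} and the Borel-Cantelli lemma, almost surely,
\begin{equation}\label{eq:BC}
\Pi_k\cap B_{2\kappa n_k}=\emptyset,\qquad\Pi_k\cap Z_{n_k}\ne\emptyset\qquad\text{for all large }k .
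\end{equation}
Define
\[
\psi_0(x,\omega)=-\sup_k\big(\kappa n_k-d_G(x,\Pi_k)\big)^+ .
\]
By \eqref{eq:BC}, this function is finite on an invariant set of full measure, which we take as $\Omega$. It is $1$-Lipschitz in $x$. Choose $\zeta\in C_c^\infty(B_1)$ with $\zeta\ge0$ and $\int\zeta(y^{-1})\,dy=1$, and set
\[
\psi(x,\omega)=\int_G\psi_0(y,\omega)\,\zeta(y^{-1}x)\,dy .
\]
Then $\psi$ is stationary and smooth in $x$, with $\psi\le0$ and $|\psi-\psi_0|\le1$. Its left-invariant derivatives are bounded, since $W\psi(x)=\int(\psi_0(y)-\psi_0(x))(W\zeta)(y^{-1}x)\,dy$ for $W\in\g$. Therefore, for any $K>0$,
\[
L(x,u,\omega)=|u|^2+K\,\big(X(u)\psi\big)(x,\omega)
\]
satisfies {\bf(L0)} and {\bf(L1)}. From now on we omit $\omega$. Along trajectories from $e$ with finite cost,
\begin{align}
\int_0^TL\,dt&=\int_0^T|u|^2dt+K\psi(\gamma(T))-K\psi(e),\label{eq:ces}\\
\lambda\int_0^\infty e^{-\lambda t}L\,dt&=\lambda\int_0^\infty e^{-\lambda t}|u|^2dt+K\lambda^2\int_0^\infty e^{-\lambda t}\psi(\gamma(t))\,dt-K\lambda\psi(e).\label{eq:abel}
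\end{align}

\emph{Lower limits.} By \eqref{eq:BC}, for large $k$ there is a pair on some interval $[0,T_k]$ with
\[
\int_0^{T_k}(1+|u|^2)\,dt\le C_4n_k+1,\qquad\psi_0(\gamma(T_k))\le1-\kappa n_k .
\]
If $K\kappa\ge3C_4$, then \eqref{eq:ces} gives $V_{T_k}(e)\le-2C_4n_k+O(1)\le-T_k$ for large $k$. Since $L$ is bounded below, $T_k\to\infty$. This proves the first inequality.

Continue this trajectory with a fixed constant control $u_0$. For large $k$ we have $\psi(\gamma(t))\le-\kappa n_k/2$ on $[T_k,T_k+\kappa'n_k]$, where $\kappa'>0$ does not depend on $k$ or $K$. With $\lambda=1/n_k$, \eqref{eq:abel} yields
\[
\lambda v_\lambda(e)\le C_4+|u_0|^2-\tfrac12K\kappa\kappa'e^{-C_4-\kappa'}+o(1).
\]
We fix $K$ so large that the constant on the right is at most $-1$.

\emph{Upper limits.} Let $k$ be large and $j>k$. By \eqref{eq:BC},
\[
\big(\kappa n_j-d_G(x,\Pi_j)\big)^+\le(|x|_G-\kappa n_j)^+\le\frac{|x|_G^2}{\kappa n_{k+1}} .
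\]
Let $s(t)$ be the length of $\gamma$ on $[0,t]$. It follows that
\[
\psi(\gamma(t))\ge-1-\kappa n_k-\frac{s(t)^2}{\kappa n_{k+1}},\qquad\dot s^2\le2c_f^2(1+|u|^2).
\]
The Cauchy-Schwarz inequality, preceded in the second case by an integration by parts, gives
\[
s(T)^2\le T\int_0^T\dot s^2\,dt,\qquad\lambda^2\int_0^\infty e^{-\lambda t}s^2\,dt\le4\int_0^\infty e^{-\lambda t}\dot s^2\,dt .
\]
Take $T=1/\lambda=\sqrt{n_kn_{k+1}}$, and put $\eps_k=n_k/T=T/n_{k+1}$, so that $\eps_k\to0$. Let $m\ge0$ denote the Ces\`aro or the Abel mean of $|u|^2$. By \eqref{eq:ces} and \eqref{eq:abel}, the corresponding mean of $L$ is at least $m-C\eps_k(1+m)$. For large $k$ this is at least $-C\eps_k$, for every control. This proves the two remaining inequalities.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:non} together give the characterization announced in the Introduction.

\begin{corollary}\label{cor:main}
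Under {\bf(F0)} and {\bf(F1)}, the following are equivalent.
\begin{itemize}
\item[$(i)$] The system satisfies {\bf(NE)}.
\item[$(ii)$] For every $L$ satisfying {\bf(L0)} and {\bf(L1)}, $V_T(e,\omega)/T$ converges almost surely.
\item[$(iii)$] For every such $L$, $\lambda v_\lambda(e,\omega)$ converges almost surely.
\item[$(iv)$] For every such $L$, almost surely, $V_T/T$ and $\lambda v_\lambda$ converge locally uniformly to the same deterministic constant.
\end{itemize}
\end{corollary}

\section{Carnot groups: application to homogenization}\label{sec:hom}

In this section we assume the following.
\begin{itemize}
\item[{\bf(F2)}] $G$ is a Carnot group, with stratification $\g=\g_1\oplus\dots\oplus\g_r$ and dilations $\delta_t$. The set $X(U)$ is contained in $\g_1$ and spans it.
\end{itemize}
Then {\bf(F1)} holds and the system is neutral. The convex hull of $X(U)$ need not contain the origin, nor have interior points. Given a bounded continuous $\varphi:\R^d\to\R$, consider the value function
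\[
w^\eps(t,x,\omega)=\inf_{\Gamma^{x\to}_{0,t}}\Big\{\int_0^tL(\delta_{1/\eps}\gamma(s),u(s),\omega)\,ds+\varphi(\gamma(t))\Big\},
\]
which is associated with the equation
\[
\partial_tw^\eps+\sup_{u\in U}\big\{-X(u)w^\eps-L(\delta_{1/\eps}x,u,\omega)\big\}=0,\qquad w^\eps(0,\cdot)=\varphi .
\]
For $P\in\g_1^*$, the Lagrangian $L+\langle P,X(u)\rangle$ again satisfies {\bf(L0)} and {\bf(L1)}. So we can define
\[
\overline H(P)=-\alpha\big(L+\langle P,X(\cdot)\rangle\big),\qquad\overline L(\xi)=\sup_{P\in\g_1^*}\big\{-\langle P,\xi\rangle-\overline H(P)\big\}\quad(\xi\in\g_1).
\]
The function $\overline H$ is finite, and it is convex as a limit of convex functions. The function $\overline L$ is convex, lower semicontinuous and bounded below, with values in $\R\cup\{\infty\}$. For $\xi\in L^p(0,t;\g_1)$, let $\gamma_\xi^x$ be the integral curve of the time-dependent field $\xi(s)$ starting at $x$.

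\begin{theorem}[{\bf Homogenization}]\label{thm:hom}
Assume {\bf(F0)}, {\bf(F2)}, {\bf(L0)} and {\bf(L1)}. Almost surely, for every bounded continuous $\varphi$, the functions $w^\eps$ converge as $\eps\to0$, locally uniformly on $[0,\infty)\times\R^d$, to
\[
w(t,x)=\inf_{\xi\in L^p(0,t;\g_1)}\Big\{\int_0^t\overline L(\xi(s))\,ds+\varphi(\gamma^x_\xi(t))\Big\}.
\]
\end{theorem}

The limit $w$ is the value function associated with $\partial_tw+\overline H(D_{\g_1}w)=0$, where $D_{\g_1}w\in\g_1^*$ is the horizontal differential.

\begin{proof}
We may assume \eqref{eq:norm}. Write $L^\eps(x,u)=L(\delta_{1/\eps}x,u,\omega)$. Let $\mathcal P\subset\g_1^*$ be a countable dense set of points of differentiability of $\overline H$. Fix $\omega$ such that Theorem~\ref{thm:main}$(iii)$ holds for $L+\langle P,X(\cdot)\rangle$ for all $P\in\mathcal P$. All limits below are taken along an arbitrary sequence $\eps\to0$.

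If $\gamma$ is a trajectory with control $u$, then $s\mapsto\delta_{1/\eps}\gamma(\eps s)$ is a trajectory with control $u(\eps\,\cdot)$. Also, $|\delta_{1/\eps}y|_G\le C/\eps$ for $y$ in a bounded set. Hence, for $P\in\mathcal P$, $h>0$ and any bounded family $y_\eps$,
\begin{equation}\label{eq:cell}
\lim_{\eps\to0}\ \inf_{\Gamma^{y_\eps\to}_{0,h}}\int_0^h\big(L^\eps(\gamma,u)+\langle P,X(u)\rangle\big)\,ds=-h\overline H(P).
\end{equation}

\emph{Step 1: lower bound.} Let $(\gamma_\eps,u_\eps)\in\Gamma_{0,t}^{x_\eps\to}$ with $x_\eps\to x$ and $X(u_\eps)\rightharpoonup\xi$ weakly in $L^p$. The state equation is linear in $X(u)$, so $\gamma_\eps\to\gamma^x_\xi$ uniformly. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{\eps\to0}\int_0^tL^\eps(\gamma_\eps,u_\eps)\,ds\ge\int_0^t\overline L(\xi)\,ds .
\end{equation}
Let $I\subset[0,t]$ be an interval and $\xi_I$ the mean of $\xi$ on $I$. By \eqref{eq:cell},
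\[
\liminf_{\eps\to0}\int_IL^\eps(\gamma_\eps,u_\eps)\,ds\ge|I|\sup_{P\in\mathcal P}\big\{-\langle P,\xi_I\rangle-\overline H(P)\big\}=|I|\,\overline L(\xi_I).
\]
Sum over a dyadic partition of $[0,t]$ and refine it. Lebesgue's differentiation theorem and Fatou's lemma give \eqref{eq:liminf}.

\emph{Step 2: special velocities.} For $P\in\mathcal P$, the function $\overline L+\langle P,\cdot\rangle$ has minimum $-\overline H(P)$, attained only at $\xi_P=-D\overline H(P)$. Let $y_\eps\to y$, and take pairs $(\gamma_\eps,u_\eps)$ which are $\eps$-optimal in \eqref{eq:cell}. Their controls are bounded in $L^p$. By \eqref{eq:liminf}, every weak limit point $\xi$ of $X(u_\eps)$ satisfies
\[
\int_0^h\big(\overline L(\xi)+\langle P,\xi\rangle\big)\,ds\le-h\overline H(P).
\]
So $\xi\equiv\xi_P$. Hence $X(u_\eps)\rightharpoonup\xi_P$, and \eqref{eq:cell} gives $\int_0^hL^\eps(\gamma_\eps,u_\eps)\,ds\to h\overline L(\xi_P)$. Now let $x_\eps\to x$. Concatenating such pairs, we obtain
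\begin{equation}\label{eq:limsup}
\limsup_{\eps\to0}w^\eps(t,x_\eps,\omega)\le\int_0^t\overline L(\xi)\,ds+\varphi(\gamma^x_\xi(t))
\end{equation}
for every piecewise constant $\xi$ with values in $\Xi=\{\xi_P:P\in\mathcal P\}$.

\emph{Step 3: relaxation.} The convex function $P\mapsto\sup_{\xi\in\Xi}\{-\langle P,\xi\rangle-\overline L(\xi)\}$ is at most $\overline H$, and it equals $\overline H$ on the dense set $\mathcal P$. So the two functions coincide. This means that $\overline L$ is the closed convex hull of its restriction to $\Xi$. Thus every $\xi_0$ with $\overline L(\xi_0)<\infty$ is a limit of convex combinations $\sum\theta_i\xi_i$ of points of $\Xi$ with $\sum\theta_i\overline L(\xi_i)\to\overline L(\xi_0)$.

By switching rapidly among the $\xi_i$, and using the weak continuity of $\xi\mapsto\gamma^x_\xi(t)$, we extend \eqref{eq:limsup} to all piecewise constant $\xi$. By taking means on dyadic intervals and using Jensen's inequality, we extend it to all $\xi\in L^p(0,t;\g_1)$.

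\emph{Step 4: conclusion.} Almost optimal controls for $w^\eps(t,x,\omega)$ are bounded in $L^p$, uniformly for bounded $t$. So \eqref{eq:liminf} and \eqref{eq:limsup} give $w^\eps(t,x_\eps,\omega)\to w(t,x)$ whenever $x_\eps\to x$. Thus the convergence is locally uniform in $x$ for each $t$. Finally, almost optimal trajectories starting in a compact set are equicontinuous. By truncating them, or extending them with a constant control, we see that the functions $t\mapsto w^\eps(t,x,\omega)$ are equicontinuous on bounded intervals, uniformly in $\eps$ and locally uniformly in $x$. This completes the proof.
\end{proof}

\begin{example}[{\bf Control of acceleration}]
On $\R\times\R^n\times\R^n$ let $X(u)=\partial_s+v\cdot\partial_y+u\cdot\partial_v$, with $\delta_t(s,y,v)=(ts,t^2y,tv)$. Then {\bf(F2)} holds for every closed set $U\subset\R^n$ not contained in an affine hyperplane, for instance a ball or the vertices of a simplex. Theorem~\ref{thm:hom} applies to running costs $L(s/\eps,y/\eps^2,v/\eps,u,\omega)$ which satisfy {\bf(L0)} and {\bf(L1)} for the group of translations and Galilean boosts. The limit is again a problem with control of acceleration, whose cost depends on the acceleration only.
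\end{example}

\appendix
\section{Products of open sets}

\begin{lemma}\label{lem:app}
Let $Q$ be a nontrivial simply connected solvable Lie group of type {\rm(R)}, and let $O\subset Q$ be open and nonempty. There are $k\in\N$ and $\kappa>0$ such that, for all large $n$, the product set $O^{kn}$ contains a ball of radius $\kappa n$.
\end{lemma}

\begin{proof}
\emph{Nilpotent groups.} Let $N$ be a simply connected nilpotent group, identified with its Lie algebra $\mathfrak n$, with product $*$. Let $\mathfrak n=\mathfrak n_1\supset\mathfrak n_2\supset\cdots$ be the lower central series. Choose complements $\mathfrak n_j=\mathfrak m_j\oplus\mathfrak n_{j+1}$, let $\pi_j$ be the projection onto $\mathfrak m_j$, and set $\delta_t=\sum_jt^j\pi_j$. We use two standard facts, see \cite[Section 2]{Bre}. First, the polynomial products
\[
y*_ty'=\delta_{1/t}(\delta_ty*\delta_ty')
\]
converge coefficientwise, as $t\to\infty$, to the product $*_\infty$ of a Carnot group with first layer $\mathfrak m_1$. Second, $|\pi_jy|\le C(1+|y|_N)^j$.

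Let $O\subset N$ be open and nonempty, and let $k=\dim N$. The maps
\[
\Psi_n(y_1,\dots,y_k)=\delta_{1/n}\big((ny_1)*\cdots*(ny_k)\big)
\]
converge in $C^1_{\rm loc}$ to the polynomial map $\Psi=\pi_1y_1*_\infty\cdots*_\infty\pi_1y_k$. By Theorem~\ref{thm:krener}, $\Psi$ is a submersion at some point. Being polynomial, it is a submersion on a dense set, hence at some point of $O\times\dots\times O$. By the inverse function theorem, there is a nonempty open set $W$ contained in $\Psi_n(O\times\dots\times O)$ for all large $n$.

Fix $w\in W$. There is a neighborhood $W_0$ of $0$ with $w*_nW_0\subset W$ for large $n$. Since $ny$ is the $n$-th power of $y$, the $kn$-fold product of $O$ contains $(\delta_nw)*\delta_nW_0$. By the second fact, $\delta_nW_0\supset B^N_{\kappa n}$ for a small $\kappa>0$ and all large $n$.

\emph{The general case.} Let $N$ and $\Theta$ be as in Theorem~\ref{thm:poly}$(iii)$. The closure $K$ of $\Theta(Q)$ is a torus, possibly trivial. For each nontrivial character $\chi$ of $K$, the kernel of $\chi\circ\Theta$ is a proper closed subgroup of $Q$, hence nowhere dense. By Baire's theorem, some $b\in O$ lies in none of these kernels. Then $\vartheta=\Theta(b)$ generates a dense subgroup of $K$.

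For $o\in N$, with $*$-inverse $\bar o$, define the diffeomorphism $\Phi:Q\to N$ by $\Phi(x)=\bar o*(xo)$. From $xy=x*\Theta(x)y$ we get
\begin{equation}\label{eq:Phi}
\Phi(xy)=\Phi(x)*\Theta(x)\Phi(y).
\end{equation}
We claim that $o$ can be chosen so that $\Phi(b)=\bar o*b*\vartheta(o)$ is fixed by $\vartheta$. Suppose that $\Phi(b)=y*z$ with $\vartheta y=y$ and $z\in\mathfrak n_j$, which is true for $j=1$ with $y=0$. Since $\vartheta$ is semisimple, we can write $z=z_0+(z_1-\vartheta z_1)$ with $z_0,z_1\in\mathfrak n_j$ and $\vartheta z_0=z_0$. Replacing $o$ by $o*z_1$ turns $\Phi(b)$ into $(-z_1)*y*z*\vartheta z_1$. This equals $(y*z_0)*z'$ for some $z'\in\mathfrak n_{j+1}$. The claim follows by induction on $j$.

With this choice, $\Phi(b)$ is fixed by the compact group $K$. So $\Phi(O)$ contains a nonempty $K$-invariant open set $O'$. By \eqref{eq:Phi} and induction, $\Phi(O^n)$ contains the $n$-fold $*$-product of $O'$. Equip $N$ with a left-invariant metric which is also $K$-invariant. By \eqref{eq:Phi}, its pull-back under $\Phi$ is left-invariant on $Q$, hence bi-Lipschitz equivalent to $d_Q$. The conclusion now follows from the nilpotent case applied to $O'$.
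\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and P. W. Y. Lee. Continuity of optimal control costs and its application to weak KAM theory. \emph{Calc. Var. Partial Differential Equations}, 39, 2010.

\bibitem{Bar} M. Bardi. Asymptotic properties of non-coercive Hamiltonians with drift. \emph{Discrete Contin. Dyn. Syst.}, doi:10.3934/dcds.2024124.

\bibitem{BT} I. Benjamini and R. Tessera. First passage percolation on nilpotent Cayley graphs and beyond. arXiv:1410.3292.

\bibitem{Bre} E. Breuillard. Geometry of locally compact groups of polynomial growth and shape of large balls. \emph{Groups Geom. Dyn.}, 8, 2014. Numbering as in arXiv:0704.0095.

\bibitem{CM} P. Cannarsa and C. Mendico. Asymptotic analysis for Hamilton-Jacobi-Bellman equations on Euclidean space. arXiv:2012.09099.

\bibitem{CF} M. Cantrell and A. Furman. Asymptotic shapes for ergodic families of metrics on nilpotent groups. \emph{Groups Geom. Dyn.}, 11, 2017.

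\bibitem{CaM} P. Cardaliaguet and C. Mendico. Ergodic behavior of control and mean field games problems depending on acceleration. \emph{Nonlinear Anal.}, 203, 2021.

\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Homogenization and enhancement of the $G$-equation in random environments. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem{CdL} C. F. Coletti and L. R. de Lima. Asymptotic shape of subadditive processes on groups of polynomial growth. arXiv:2312.07811.

\bibitem{DSZ} A. Davini, R. Saona and B. Ziliotto. Stochastic homogenization of HJ equations: a differential game approach. arXiv:2406.18404.

\bibitem{DDMM} N. Dirr, F. Dragoni, P. Mannucci and C. Marchi. Stochastic homogenization for functionals with anisotropic rescaling and noncoercive Hamilton-Jacobi equations. \emph{SIAM J. Math. Anal.}, 50, 2018.

\bibitem{GRS} N. Georgiou, F. Rassoul-Agha and T. Sepp\"al\"ainen. Variational formulas and cocycle solutions for directed polymer and percolation models. \emph{Comm. Math. Phys.}, 346, 2016.

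\bibitem{Gui} Y. Guivarc'h. Croissance polynomiale et p\'eriodes des fonctions harmoniques. \emph{Bull. Soc. Math. France}, 101, 1973.

\bibitem{Jen} J. W. Jenkins. Growth of connected locally compact groups. \emph{J. Funct. Anal.}, 12, 1973.

\bibitem{Kin} J. F. C. Kingman. Subadditive ergodic theory (with discussion). \emph{Ann. Probab.}, 1, 1973.

\bibitem{Kom} J. Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.}, 18, 1967.

\bibitem{KRV} E. Kosygina, F. Rezakhanlou and S. R. S. Varadhan. Stochastic homogenization of Hamilton-Jacobi-Bellman equations. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{KV} E. Kosygina and S. R. S. Varadhan. Homogenization of Hamilton-Jacobi-Bellman equations with respect to time-space shifts in a stationary ergodic medium. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{Kre} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 1974.

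\bibitem{LPV} P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan. Homogenization of Hamilton-Jacobi equations. Unpublished manuscript, 1987.

\bibitem{QR} M. Quincampoix and J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. \emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{RSY} F. Rassoul-Agha, T. Sepp\"al\"ainen and A. Yilmaz. Quenched free energy and large deviations for random walks in random potentials. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem{RT} F. Rezakhanlou and J. E. Tarver. Homogenization for stochastic Hamilton-Jacobi equations. \emph{Arch. Ration. Mech. Anal.}, 151, 2000.

\bibitem{Sch} R. W. Schwab. Stochastic homogenization of Hamilton-Jacobi equations in stationary ergodic spatio-temporal media. \emph{Indiana Univ. Math. J.}, 58, 2009.

\bibitem{Sou} P. E. Souganidis. Stochastic homogenization of Hamilton-Jacobi equations and some applications. \emph{Asymptot. Anal.}, 20, 1999.

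\bibitem{Tes} R. Tessera. Volume of spheres in doubling metric measured spaces and in groups of polynomial growth. \emph{Bull. Soc. Math. France}, 135, 2007.

\bibitem{Zil} B. Ziliotto. Stochastic homogenization of nonconvex Hamilton-Jacobi equations: a counterexample. \emph{Comm. Pure Appl. Math.}, 70, 2017.

\end{thebibliography}

\end{document}
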